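# A Short Proof of the Corrected Asymptotics of a Geometric Estimator under Dependent Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fradi, Helali and Bousselmi recently proposed a likelihood estimator on a product of spheres for the Extended Generalized Marshall–Olkin (EGMO) model of dependent censoring. Their main theorem asserts existence, strong consistency, identifiability and asymptotic normality. We show that the theorem is false as stated, and we give a short, self-contained proof of a corrected version. The proof rests on one identity: the log-likelihood ratio is an average of terms $\log(1+u^\top\lambda)$, where $u$ depends only on the data and $\lambda$ only on the parameter. The argument also covers misspecified models and accounts for the variance added by the kernel estimate in the criterion.

**Keywords:** Dependent censoring; EGMO models; Identifiability; Maximum likelihood estimation; Kernel estimation; Asymptotic normality

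## 1. Introduction

In survival studies, the event of interest is often hidden by a censoring time that carries information about it. The observed minimum and the censoring indicator then fail to determine the latent distributions (Tsiatis [14]). Inference must therefore rely on a model for the dependence.

Common-shock models are one such choice. In the EGMO model of Pinto and Kolev [12], two possibly dependent individual shocks compete with an independent common shock. Escobar-Bach and Helali [3] studied censoring with independent shocks, and Helali [6] treated the EGMO case with Bernstein polynomials. Chen and Gui [1] obtained identifiability conditions for a related parametric model, with limit theorems under the assumptions of White [16]. Gueye, Helali and Wade [5] showed, in a nonparametric common-shock model, that recording ties as failures leaves the censoring distribution unidentified.

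Recently, Fradi, Helali and Bousselmi [4] expanded the square roots of the latent densities in orthonormal bases. They maximize a likelihood in which the density of the observed time is replaced by a kernel estimate. Their Propositions 1–3 state that the maximizer exists, is strongly consistent and is asymptotically normal, and that the parameter is identified. The proof, which is the only one we know of, sets out to check White's conditions through a long series of integral and derivative bounds.

**That statement cannot be proved at full strength, because it is false.** We give two counterexamples that satisfy its hypotheses. In the first, two parameters generate the same observations, so no estimator is consistent at both. In the second, the parameter is identified, but the boundary bias of the kernel makes the likelihood undefined near it.

In this paper, we prove existence as stated, and the limit theorems with the following changes.

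1. The estimator converges to the set of population maximizers. Convergence to a point requires that set to be a singleton.
2. When the kernel estimate is used, the criterion is restricted to an interior window, with the usual smoothness and bandwidth conditions. When the density of the observed time is known, no window is needed.
3. For asymptotic normality we assume that one explicit ratio is bounded. This replaces the uniform lower bounds used in Appendix G of [4], which fail because a survival function tends to zero.
4. The kernel estimate adds a term to White's covariance.

The simplification comes from identity (4) below. It reduces all domination conditions to a single envelope, and it removes the need to differentiate the likelihood coordinate by coordinate. We use neither White's theorems nor the lemmas of [4].

The remaining ideas are classical. Sums of the form (4) are familiar from Owen's empirical likelihood [11]. The consistency argument follows Wald [15], the score expansion follows Cramér [2], and measurable maximizers go back to Jennrich [7]. For the kernel term we use Nadaraya's integration by parts [9] and the projection method of [13] and [10, Section 8]. We reprove each of these steps. The probabilistic limit results taken as known are the strong law, the central limit theorem, and the Dvoretzky–Kiefer–Wolfowitz inequality.

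Section 2 sets up the model, and Section 3 describes its symmetries. Section 4 decomposes the likelihood, and Section 5 states the corrected theorem. Section 6 gives the counterexamples, and Section 7 concludes. All proofs are in Section 8.

## 2. Model description and notations

Let $X_1,X_2,X_3$ take values in $I=(a,b)$. The pair $(X_1,X_2)$ has density $f_{1,2}$ and is independent of $X_3$, which has density $f_3$. Survival functions carry a bar. Put
$$T=\min(X_1,X_3),\quad C=\min(X_2,X_3),\quad Y=\min(T,C),\quad \delta=\mathbf 1_{\{T\le C\}}.$$
We observe independent copies $Z_i=(Y_i,\delta_i)$ of $Z=(Y,\delta)$. The sub-densities of $Y$ on $\{\delta=0\}$ and $\{\delta=1\}$ are
$$g_0(t)=\overline F_3(t)\int_t^b f_{1,2}(x,t)\,dx,\qquad g_1(t)=\overline F_3(t)\int_t^b f_{1,2}(t,y)\,dy+f_3(t)\overline F_{1,2}(t,t).\tag{1}$$
The density of $Y$ is $f=g_0+g_1$, extended by zero outside $I$.

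Fix $d,m,p\ge1$ and orthonormal systems $\Phi=(\phi_l)_{l\le d}$ in $L^2(I)$ and $\xi=(\xi_{i,j})_{i\le m,\,j\le p}$ in $L^2(I^2)$. Any weight function is absorbed into the basis. The parameter $\theta=(W,V)$ lies in the product of unit spheres $\mathcal S=\mathcal S^{d-1}\times\mathcal S^{mp-1}$, and it specifies $f_3=(W^\top\Phi)^2$ and $f_{1,2}=(V^\top\xi)^2$. The corresponding value of $g_0$ is
$$B_\theta(t)=\{W^\top M(t)W\}\{V^\top N(t)V\},\tag{2}$$
where
$$M(t)=\int_t^b\Phi(x)\Phi(x)^\top dx,\qquad N(t)=\int_t^b\xi(x,t)\xi(x,t)^\top dx .$$
We set $N=0$ on the null set where its integral diverges.

The *Laguerre model* is the case $I=(0,\infty)$, $\phi_l(t)=L_{l-1}(t)e^{-t/2}$ and $\xi_{i,j}(x,y)=\phi_i(x)\phi_j(y)$. Here $L_0=1$, $L_1=1-t$, $L_2=1-2t+t^2/2,\dots$ are the Laguerre polynomials.

## 3. Identifiability properties

Changing the sign of $W$ or of $V$ leaves the model unchanged. This ambiguity can be removed by restricting the parameter set.

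A second symmetry is more serious. Since
$$Y=\min\{\min(X_1,X_3),X_2\},\qquad \delta=\mathbf 1_{\{\min(X_1,X_3)\le X_2\}},$$
exchanging $X_1$ and $X_3$ does not change the observation. Take a tensor basis $\xi_{i,j}=\phi_i\otimes\phi_j$ with $p=1$ and $m=d$. The three shocks are then independent, and the exchange is the map $(W,V)\mapsto(V,W)$. It preserves the law of $Z$, but in general it changes $\overline F_C=\overline F_2\overline F_3$. This is the loss of information described in [5]. Section 6 shows that the hypotheses of [4] do not exclude it.

## 4. Likelihood decomposition

### 4.1. Truncated log-likelihood

Let $f_n$ be either $f$ or the kernel estimate
$$\widetilde f_n(t)=\frac1n\sum_{j=1}^nK_h(t-Y_j),\qquad K_h=h^{-1}K(\cdot/h).$$
Put $q_n(t,0;\theta)=B_\theta(t)$ and $q_n(t,1;\theta)=f_n(t)-B_\theta(t)$. We write $q$ for $q_n$ when $f_n=f$. For an interval $J\subseteq I$, define
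$$\mathcal L_n(\theta)=\frac1n\sum_{i:\,Y_i\in J}\log q_n(Z_i;\theta),\tag{3}$$
with $\log x=-\infty$ for $x\le0$. The estimator $\theta_n$ maximizes (3) over a nonempty compact set $\Theta\subseteq\mathcal S$.

The criterion of [4, Equation (16)] is (3) with $J=I$ and $f_n=\widetilde f_n$. The hypotheses of [4] are the following.

- **(H₁)** The function $f_3$ and the two integrals in (1) are square integrable in $t$.
- **(H₂)** At the true parameter, (a) all coefficients are positive, (b) the covariance of the score is nonsingular, and (c) the expected Hessian has locally constant rank.

The matrices in (H₂) are not defined in [4]. We give them White's meaning for the function $\log q$, in local coordinates on $\mathcal S$. In ambient coordinates, (b) could never hold, because $B_{(cW,V/c)}=B_{(W,V)}$.

### 4.2. Linear representation

Fix $\theta_0=(W_0,V_0)\in\Theta$. Write $B=B_{\theta_0}$ and $\overline B=\operatorname{tr}M\cdot\operatorname{tr}N$, and define
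$$\eta(t)=\operatorname{vec}\{M(t)\otimes N(t)\},\qquad \lambda(\theta)=\operatorname{vec}\{WW^\top\otimes VV^\top-W_0W_0^\top\otimes V_0V_0^\top\},$$
$$u_{ni}=\mathbf 1_J(Y_i)\,\frac{(1-2\delta_i)\,\eta(Y_i)}{q_n(Z_i;\theta_0)}.$$
Let $u_i$ be the same vector with $q$ in place of $q_n$. The $u_i$ are independent and identically distributed.

**Lemma 1.** *We have $B_\theta-B=\eta^\top\lambda(\theta)$, $\|\eta\|\le\overline B$ and $\int_I\overline B\le dmp$. Whenever $\mathcal L_n(\theta_0)$ is finite,*
$$\ell_n(\theta):=\mathcal L_n(\theta)-\mathcal L_n(\theta_0)=\frac1n\sum_{i=1}^n\log\{1+u_{ni}^\top\lambda(\theta)\}.\tag{4}$$

The population criterion and the envelope of $\|u_1\|$ are
$$\ell(\theta)=\mathbb E\log\{1+u_1^\top\lambda(\theta)\},\qquad R=\mathbf 1_J(Y)\,\frac{\overline B(Y)}{q(Z;\theta_0)}.$$

## 5. Estimation and asymptotic properties

### 5.1. The maximum likelihood estimation

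We treat two regimes together.

- **(F)** $f_n=f$, and $J$ is arbitrary. In particular, $J=I$ is allowed.
- **(K)** $f_n=\widetilde f_n$, and the following conditions hold.
  - $J\subset I$ is a compact interval on which $\overline B$ is bounded and $\inf_J(f-B)>0$.
  - $f$ is bounded, and is $C^2$ in a neighbourhood of $J$.
  - $K$ is a symmetric Lipschitz probability density with bounded variation and finite second moment.
  - The bandwidth is nonrandom, $h\to0$ and $nh^2/\log n\to\infty$.

Regime (F) is the setting to which White's theory applies, since that theory requires a likelihood term that does not depend on the rest of the sample. Regime (K) needs one more lemma. Write $r_n=\widetilde f_n-f$.

**Lemma 2.** *Under (K), $\sup_J|r_n|\to0$ almost surely. Suppose also that $nh^4\to0$. Let $\alpha(t,\delta)$ be bounded, measurable and zero for $t\notin J$, and put $\bar\alpha=\alpha(\cdot,0)g_0+\alpha(\cdot,1)g_1$. Then*
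$$\frac1n\sum_i\mathbf 1_J(Y_i)\,r_n(Y_i)^2=o_P(n^{-1/2}),\tag{5}$$
$$\frac1n\sum_i\alpha(Z_i)\,r_n(Y_i)=\frac1n\sum_i\{\bar\alpha(Y_i)-\mathbb E\bar\alpha(Y)\}+o_P(n^{-1/2}).\tag{6}$$

### 5.2. Asymptotic properties

Choose a smooth chart $s\mapsto\theta(s)$ of $\mathcal S$ with $\theta(0)=\theta_0$. All derivatives are taken in this chart. Let $U$ and $D$ be the Jacobians at $0$ of $\theta(s)$ and $\lambda(\theta(s))$. Then $\dot B=D^\top\eta$ is the gradient of $B_\theta$, and $\psi_i=D^\top u_i$ is the score.

We use two assumptions.

- **(A₁)** $q(Z;\theta_0)>0$ almost surely on $\{Y\in J\}$, $\mathbb ER<\infty$, and $\theta_0$ maximizes $\ell$ over $\Theta$.
- **(A₂)** $\theta_0$ is interior to $\Theta$ relative to $\mathcal S$, $R$ is almost surely bounded, and $A=-\nabla^2\ell(\theta_0)$ is nonsingular.

If $R$ is bounded, then $1+u_1^\top\lambda(\theta)\ge1/2$ near $\theta_0$. So $\ell$ is smooth there and can be differentiated under the expectation.

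Let $\Theta_0=\{\theta\in\Theta:\ell(\theta)=0\}$ be the set of maximizers. These assumptions allow the model to be misspecified. For a true parameter they simplify as follows.

**Lemma 3.** *Suppose that $B=g_0$ and that $g_0,g_1>0$ almost everywhere on $J$. Then (A₁) holds, $\mathbb E[u_1\mid Y_1]=0$, and*
$$\Theta_0=\{\theta\in\Theta:B_\theta=g_0\text{ a.e. on }J\}.$$
*If $R$ is bounded, then*
$$A=\mathbb E\psi_1\psi_1^\top=\int_J\dot B\dot B^\top\Big(\frac1{g_0}+\frac1{g_1}\Big).\tag{7}$$

For a true parameter, (A₁) is thus automatic, and the nonsingularity in (A₂) is (H₂)(b) on $J$. The next three propositions are the corrected versions of Propositions 1–3 of [4].

**Proposition 1 (Existence).** *For every $n$, the criterion (3) has a measurable maximizer $\theta_n\in\Theta$.*

**Proposition 2 (Consistency).** *Assume (A₁) and either (F) or (K). Almost surely, $\mathcal L_n(\theta_n)$ is finite for all large $n$ and $\operatorname{dist}(\theta_n,\Theta_0)\to0$. In particular, $\theta_n\to\theta_0$ almost surely if $\Theta_0=\{\theta_0\}$.*

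**Proposition 3 (Asymptotic normality).** *Assume (A₁), (A₂), and either (F), or (K) with $nh^4\to0$. Then $\theta_0$ is an isolated point of $\Theta_0$. If $\Theta_0=\{\theta_0\}$, then*
$$\sqrt n\,(\theta_n-\theta_0)\xrightarrow{\ \mathcal L\ }\mathcal N\big(0,\;UA^{-1}\Sigma A^{-1}U^\top\big),\qquad \Sigma=\operatorname{Var}\{\psi_1+\chi(Y_1)\},$$
*where $\chi=0$ under (F) and $\chi=\mathbf 1_J\,\dot B\,g_1/(f-B)^2$ under (K).*

Since $\theta_0$ is isolated, the condition $\Theta_0=\{\theta_0\}$ always holds when $\Theta$ is a small enough closed neighbourhood of $\theta_0$.

Under (F), the limit covariance is White's sandwich matrix. Under (K) and the hypotheses of Lemma 3, the variables $\psi_1$ and $\chi(Y_1)$ are uncorrelated, so
$$A^{-1}\Sigma A^{-1}=A^{-1}+A^{-1}\operatorname{Var}\{\chi(Y)\}A^{-1}.$$
White's formula gives only the first term. The second is positive definite if $\mathbb P(Y\notin J)>0$. Indeed, if $v^\top\chi(Y)$ is almost surely constant, the constant is zero. Then $v^\top\dot B=0$ almost everywhere on $J$, and (7) forces $v=0$.

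## 6. Examples and counterexamples

Throughout this section, the data follow the Laguerre model at the parameter considered. We first check that the added conditions are mild in this model.

**Lemma 4.** *The functions $g_0$ and $g_1$ have finitely many zeros. If a compact interval $J\subset I$ avoids them, the conditions on $J$ and $f$ in (K) hold and $R$ is bounded. If all coefficients are positive and $g_0g_1>0$ on $[0,\infty)$, then $R$ is also bounded for $J=I$.*

Both counterexamples use the unit vectors
$$\gamma=(4,1,2)^\top/\sqrt{21},\qquad \gamma'=(5,1,2)^\top/\sqrt{30}.$$
These are the Laguerre coefficients of $(t^2-5t+7)/\sqrt{21}$ and $(t^2-5t+8)/\sqrt{30}$. Both polynomials are positive, so the examples also respect the nonnegativity of square-root densities imposed in [4].

**Proposition 4 (Failure of identifiability).** *Let $d=m=3$ and $p=1$. The parameters $(\gamma,\gamma')$ and $(\gamma',\gamma)$ both satisfy (H₁)–(H₂). They give the same law of $(Y,\delta)$ and different functions $\overline F_C$. Hence no estimator of $\theta$, or of $\overline F_C$, is consistent at both.*

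Assuming identifiability is not enough to repair the theorem.

**Proposition 5 (Failure at the boundary).** *Let $d=m=1$, $p=3$ and $\theta_0=(1,\gamma)$. Then (H₁)–(H₂) hold, and $\theta_0$ is identified up to signs. Take the criterion of [4], with a symmetric Lipschitz probability density $K$, $h\to0$ and $nh^2\to\infty$. There is a fixed neighbourhood $\mathcal O$ of $\theta_0$ such that*
$$\mathbb P(\mathcal L_n=-\infty\text{ throughout }\mathcal O)\to1 .$$

Thus no estimator at which that criterion is finite can converge to $\theta_0$. The corrected theorem does apply to this example. Let $\Theta$ consist of the parameters with nonnegative coefficients, let $J\subset I$ be any compact interval of positive length, and take a Gaussian kernel with $h=n^{-1/3}$. Propositions 2 and 3 then give strong consistency and asymptotic normality.

## 7. Concluding remarks

The likelihood of [4] is affine in a fixed finite list of monomials of the parameter. This fact gives the limit theory by elementary arguments, once global identification and the boundary effect of the kernel are dealt with. Our results concern global maximizers at fixed degrees. We make no claim about the iterates of the Newton algorithm or about growing degrees, and we do not claim that our conditions are the weakest possible.

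## 8. Appendix

### Appendix A. Proof of Lemma 1

Equation (2) expresses $B_\theta$ as the Frobenius product of $M\otimes N$ with $WW^\top\otimes VV^\top$. This gives the first identity. The Frobenius norm of a positive semidefinite matrix is at most its trace, so $\|\eta\|\le\overline B$. Orthonormality gives $\operatorname{tr}M\le d$ and $\int_I\operatorname{tr}N\le mp$. Finally,
$$q_n(Z_i;\theta)=q_n(Z_i;\theta_0)+(1-2\delta_i)\,\eta(Y_i)^\top\lambda(\theta).$$
Dividing by $q_n(Z_i;\theta_0)>0$, for each $Y_i\in J$, gives (4). ∎

### Appendix B. Proof of Lemma 2

Let $f_h=K_h*f=\mathbb E\widetilde f_n$. Since $f$ is bounded and $C^2$ near $J$, there is a constant $c$ with
$$|f(t+x)-f(t)-xf'(t)|\le cx^2\qquad(t\in J,\ x\in\mathbb R).$$
The symmetry of $K$ then gives $\sup_J|f_h-f|=O(h^2)$.

Let $H$ and $H_n$ be the true and empirical distribution functions of $Y$. Integration by parts gives
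$$\|\widetilde f_n-f_h\|_\infty\le \mathrm{TV}(K)\,\|H_n-H\|_\infty/h.$$
The Dvoretzky–Kiefer–Wolfowitz inequality [8] states that $\mathbb P(\|H_n-H\|_\infty>x)\le2e^{-2nx^2}$ for $x>0$. At $x=\varepsilon h$ this bound is summable in $n$. The first assertion follows from the Borel–Cantelli lemma.

Given $Y_1=t\in J$, the variable $r_n(Y_1)$ has mean $O(h^2+1/(nh))$ and variance $O(1/(nh))$, uniformly in $t$. The left side of (5) therefore has expectation $O(h^4+1/(nh))=o(n^{-1/2})$. This proves (5).

In (6), replacing $r_n$ by $\widetilde f_n-f_h$ costs $O(h^2)=o(n^{-1/2})$. The left side becomes $n^{-2}\sum_{i,j}\kappa_{ij}$, where
$$\kappa_{ij}=\alpha(Z_i)\{K_h(Y_i-Y_j)-f_h(Y_i)\}.$$
The diagonal terms contribute $O(1/(nh))=o(n^{-1/2})$. For $i\ne j$, with $\bar\alpha_h=K_h*\bar\alpha$,
$$\mathbb E[\kappa_{ij}\mid Z_i]=0,\qquad \mathbb E[\kappa_{ij}\mid Z_j]=\bar\alpha_h(Y_j)-\mathbb E\bar\alpha_h(Y)=:\pi_j,\qquad \mathbb E\kappa_{ij}^2=O(1/h).$$
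The variables $\kappa_{ij}-\pi_j$ are centred given either $Z_i$ or $Z_j$. Those belonging to different unordered pairs are therefore uncorrelated, and their total contribution is $O_P(1/(n\sqrt h))=o_P(n^{-1/2})$.

What remains is $(n-1)n^{-2}\sum_j\pi_j$. Since $\bar\alpha_h\to\bar\alpha$ in $L^2(\mathbb R)$ and $f$ is bounded, $\operatorname{Var}\{(\bar\alpha_h-\bar\alpha)(Y)\}\to0$. This proves (6). ∎

### Appendix C. Proof of Lemma 3

Here $q(t,\delta;\theta_0)=g_\delta(t)$. Hence $\mathbb ER=2\int_J\overline B<\infty$ and
$$\mathbb E[u_1\mid Y_1=t]=\mathbf 1_J(t)\,\frac{\eta(t)}{f(t)}\Big(\frac{g_0(t)}{g_0(t)}-\frac{g_1(t)}{g_1(t)}\Big)=0 .$$
We have $\log(1+x)\le x$, with equality only at $x=0$. So $\ell(\theta)\le\mathbb Eu_1^\top\lambda(\theta)=0$, with equality exactly when $B_\theta=B$ almost everywhere on $J$.

The Hessian of $\log(1+u_1^\top\lambda)$ at $s=0$ is $\nabla^2(u_1^\top\lambda)-\psi_1\psi_1^\top$. Its first term is linear in $u_1$ and so has mean zero. This gives (7). ∎

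### Appendix D. Proof of Lemma 4

Write $W^\top\Phi(t)=P_W(t)e^{-t/2}$ and $V^\top\xi(x,y)=Q(x,y)e^{-(x+y)/2}$. Put
$$S_W(t)=e^t\,\overline F_3(t)=\int_0^\infty P_W(t+x)^2e^{-x}dx.$$
By (1), with all integrals over $(0,\infty)$,
$$e^{3t}g_0(t)=S_W(t)\int Q(t+x,t)^2e^{-x}dx,$$
$$e^{3t}g_1(t)=S_W(t)\int Q(t,t+y)^2e^{-y}dy+P_W(t)^2\iint Q(t+x,t+y)^2e^{-x-y}dx\,dy .$$
These are nonzero, nonnegative polynomials of degree at most $\nu=2(d+m+p-3)$. So is $e^{3t}\overline B$, because $\overline B$ is the sum of the $B_\theta$ over pairs of coordinate vectors. The first two assertions follow.

If the last coefficients $w_d$ and $v_{m,p}$ are nonzero, each of the three displayed terms has a positive coefficient of $t^\nu$. The ratios $\overline B/g_0$ and $\overline B/g_1$ are then bounded at infinity. This gives the last assertion. ∎

### Appendix E. Proof of Proposition 1

The function $\exp(n\mathcal L_n)$ is a product of positive parts of polynomials in $\theta$. It is continuous in $\theta$ and measurable in the data, so it attains its maximum on $\Theta$.

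Enumerate the closed dyadic cubes of the ambient space. For $k=0,1,\dots$, choose the first cube of side $2^{-k}$ that contains a maximizer and, for $k\ge1$, lies inside the previous cube. Each choice is measurable, because a maximum over a compact set is a supremum over a countable dense subset. The cubes shrink to a measurable maximizer. ∎

### Appendix F. Proof of Proposition 2

Almost surely, $\mathcal L_n(\theta_0)$ is finite for large $n$, and
$$\max_{i\le n}\|u_{ni}-u_i\|\to0.\tag{8}$$
Under (F), this is immediate from (A₁). Under (K), it follows from (A₁) and Lemma 2, because on $J$ the vector $\eta$ is bounded and $\widetilde f_n-B$ converges uniformly to $f-B$, which is bounded away from zero. In particular, (4) applies and $\ell_n(\theta_n)\ge\ell_n(\theta_0)=0$.

For an integer $j\ge1$, define $\ell_n^{(j)}$ and $\ell^{(j)}$ by replacing $\log x$ in $\ell_n$ and $\ell$ by the $j$-Lipschitz function $\log\max(x,1/j)$. By (8) and the strong law, almost surely $\ell^{(j)}_n\to\ell^{(j)}$ on a countable dense subset of $\Theta$, for every $j$. Moreover,
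$$|\ell_n^{(j)}(\theta)-\ell_n^{(j)}(\theta')|\le j\,\|\lambda(\theta)-\lambda(\theta')\|\cdot\frac1n\sum_i\|u_{ni}\|,$$
and the last factor tends to $\mathbb E\|u_1\|\le\mathbb ER<\infty$. The convergence is therefore uniform on $\Theta$.

Let $\theta$ be a limit point of $(\theta_n)$. Along the corresponding subsequence,
$$0\le\ell_n(\theta_n)\le\ell_n^{(j)}(\theta_n)\to\ell^{(j)}(\theta).$$
Letting $j\to\infty$, monotone convergence gives $\ell(\theta)\ge0$. Thus $\theta\in\Theta_0$, and the compactness of $\Theta$ completes the proof. ∎

### Appendix G. Proof of Proposition 3

Since $\theta_0$ is an interior maximizer of $\ell$, we have $\mathbb E\psi_1=0$ and $A$ is positive semidefinite. Being nonsingular, $A$ is positive definite. So $\theta_0$ is a strict local maximizer and is isolated in $\Theta_0$.

Now suppose $\Theta_0=\{\theta_0\}$. By Proposition 2, almost surely $\theta_n=\theta(s_n)$ for large $n$, with $s_n\to0$. By (A₂) and (8), the $u_{ni}$ eventually lie in a fixed closed ball. For $u$ in that ball and $s$ in a small closed ball about $0$, the function $\log\{1+u^\top\lambda(\theta(s))\}$ is smooth. Its Hessian in $s$ is thus uniformly continuous in $(u,s)$. By (8) and the strong law,
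$$A_n:=-\int_0^1\nabla^2\ell_n(xs_n)\,dx\to A\quad\text{almost surely}.$$
For large $n$ the maximizer is interior, so $\nabla\ell_n(s_n)=0$. Hence
$$A_ns_n=\nabla\ell_n(0)=\frac1n\sum_iD^\top u_{ni}.\tag{9}$$

Under (F), the right side of (9) is $n^{-1}\sum_i\psi_i$. Under (K), put $k=f-B$ and $\alpha(t,\delta)=\mathbf 1_J(t)\,\delta\,\dot B(t)/k(t)^2$. The identity
$$\frac1k-\frac1{k+r}=\frac r{k^2}-\frac{r^2}{k^2(k+r)}$$
shows that, for large $n$ and uniformly in $i$,
$$D^\top u_{ni}=\psi_i+\alpha(Z_i)\,r_n(Y_i)+O\{\mathbf 1_J(Y_i)\,r_n(Y_i)^2\}.$$
Here $\bar\alpha=\chi$. Applying (5) and (6) to each coordinate, we obtain in both regimes
$$A_ns_n=\frac1n\sum_i\{\psi_i+\chi(Y_i)-\mathbb E\chi(Y)\}+o_P(n^{-1/2}).$$
The summands are bounded and centred. The central limit theorem gives $\sqrt n\,s_n\to\mathcal N(0,A^{-1}\Sigma A^{-1})$ in law. Finally, $\theta_n-\theta_0=Us_n+O(\|s_n\|^2)$. ∎

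### Appendix H. Proof of Propositions 4 and 5

In both examples, the functions in (H₁) are polynomials times decaying exponentials, and all coefficients are positive. So (H₁) and (H₂)(a) hold.

The square-root densities are positive, so Lemma 4 shows that $R$ is bounded for $J=I$. The expected Hessian is then continuous near the parameter. By (7), conditions (H₂)(b) and (c) hold as soon as no nonzero tangent direction makes the derivative of $B_\theta$ vanish identically.

**Proposition 4.** Section 3 shows that the two laws of $Z$ coincide. In the notation of Appendix D, $\overline F_C=e^{-2t}S_W$ and $B_\theta=e^{-3t}S_WS_V$.

The polynomial $(t+x)^2-5(t+x)+c$ has Laguerre coefficients $(t^2-3t+c-3,\ 1-2t,\ 2)$ in the variable $x$. With $y=t^2-3t+4$, Parseval's identity gives
$$21S_\gamma=y^2+(2t-1)^2+4,\qquad 30S_{\gamma'}=(y+1)^2+(2t-1)^2+4 .$$
A common root would satisfy $y=-1/2$, that is, $t=(3\pm3\mathrm i)/2$. But then $(2t-1)^2=-5\pm12\mathrm i$, so $S_\gamma(t)\ne0$. The two quartics are therefore coprime. In particular, the two functions $\overline F_C$ differ.

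Suppose that a tangent direction $(\dot W,\dot V)$ gives $\dot S_WS_V+S_W\dot S_V=0$. Then $S_W$ divides $\dot S_W$, which has degree at most four. So $\dot S_W$ is a constant multiple of $S_W$. Since $S_W(0)=1$ on the whole sphere, $\dot S_W(0)=0$ and the constant is zero. Differentiating
$$0=e^{-t}\dot S_W(t)=2\int_t^\infty P_W(x)P_{\dot W}(x)e^{-x}dx$$
in $t$ gives $P_WP_{\dot W}=0$, so $\dot W=0$. By symmetry, $\dot V=0$. ∎

**Proposition 5.** Here $B_\theta=e^{-3t}P_V^2$, which determines $V$ up to sign. Its derivative $2e^{-3t}P_VP_{\dot V}$ vanishes identically only if $\dot V=0$. This proves the first assertions.

At $\theta_0$, the shocks are independent and $X_1,X_3$ are standard exponential. Thus
$$g_0(0+)=7/3,\qquad g_1(0+)=2,\qquad f(0+)=13/3.$$
Since $K$ is symmetric, $\mathbb E\widetilde f_n(0)=\int_0^\infty K(x)f(hx)\,dx\to13/6$. The variance of $\widetilde f_n(0)$ is $O(1/(nh))$.

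Let $Y_*$ be the smallest $Y_i$ with $\delta_i=1$. Then $\mathbb P(Y_*>x/n)\to e^{-2x}$, so $Y_*=O_P(1/n)$. As $K$ is Lipschitz,
$$|\widetilde f_n(Y_*)-\widetilde f_n(0)|\le\mathrm{Lip}(K)\,Y_*/h^2=o_P(1).$$
Hence $\widetilde f_n(Y_*)\to13/6$ in probability.

Now $13/6<9/4<7/3$. By continuity, there are $\tau>0$ and a neighbourhood $\mathcal O$ of $\theta_0$ such that $B_\theta(t)>9/4$ for all $\theta\in\mathcal O$ and $0<t\le\tau$. With probability tending to one, $\widetilde f_n(Y_*)-B_\theta(Y_*)$ is therefore negative for every $\theta\in\mathcal O$. ∎
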